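\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\snr}{\textsf{snr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Esec}{\mathcal{E}_{sec}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defi}{Definition}

\begin{document}
\title{Error Exponents of Sparse Superposition Codes under\\ Approximate Message Passing and First-Order Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rush, Greig and Venkataramanan proved that sparse superposition codes with approximate message passing (AMP) decoding achieve the capacity of the AWGN channel. For their code parameters, the best available bound on the probability of a given section error rate is exponential in $n/(\log n)^{2T}$, where $n$ is the block length and $T$ the number of iterations. We prove that for the same code and decoder this probability is exponentially small in $n$, at every rate $R$ below the capacity $\C$. We then find the best exponent among all decoders that use the design matrix through a bounded number of matrix-vector products. For all rates in an interval ending at capacity it equals $(1+r)\ln\frac{1+r}{2r}+\frac12\ln r-\frac{1-r}{2}$, where $r=R/\C$. For squared error with a list of bounded size, we find the best exponent at every rate. The optimal exponents are approached by thresholding decoders whose running time is linear in the size of the design matrix.
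\end{abstract}

\section{Introduction}
We study how reliable a low-complexity decoder of sparse superposition codes can be on the additive white Gaussian noise (AWGN) channel. The channel adds independent $\mc N(0,\sigma^2)$ noise to each of $n$ input symbols of average power $P$. With $\snr=P/\sigma^2$, its capacity in nats is
\[ \C=\tfrac12\ln(1+\snr). \]

A sparse superposition code, or sparse regression code (SPARC), forms each codeword from $L$ columns of a Gaussian matrix, one from each of $L$ sections of size $M$. Joseph and Barron showed that under least squares decoding the error probability is exponentially small in $n$ \cite{JBml}. Their polynomial-time decoder \cite{JBfast} also achieves capacity, but its bound is exponential only in $L=nR/\ln M$. The section size has to grow if the section error rate is to vanish, so this bound gives error exponent zero. To our knowledge, the same is true of all later bounds for efficient SPARC decoders. This paper obtains positive exponents and identifies the best one.

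\subsection{Approximate Message Passing (AMP)}
AMP \cite{DMM} alternates products with a random matrix and its transpose, applies a denoiser, and corrects the residual by an ``Onsager'' term. Its usual analysis conditions the matrix on all previous iterates \cite{Bolt,BM}. In this way Rush, Greig and Venkataramanan \cite[Theorem 1]{RGV} showed that, for $R<\C$ and $M$ a fixed power of $L$, the section error rate of their AMP decoder tends to zero almost surely.

Our analysis of that decoder takes another route. We compare its residuals with those of ideal successive cancellation, which are independent of the columns that were not sent. A single section then misbehaves with probability polynomially small in $M$. Hence a positive fraction of the sections misbehaves with probability exponentially small in $L\ln M=nR$.

\subsection{Contributions of the Paper}
\begin{itemize}
\item Theorem \ref{thm:amp} shows that the decoder of \cite{RGV}, with no modification, has a positive error exponent at every rate below capacity.
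\item Theorem \ref{thm:list} gives, at every rate, the exact optimal exponent of first-order decoders for squared error with a bounded list. This class contains AMP with any denoisers and any fixed number of iterations.
\item Theorem \ref{thm:single} gives the exact optimal exponent for the section error rate with a single output, on an interval of rates ending at $\C$. With $\delta=\ln(\C/R)$, it is $\delta^3/24+O(\delta^4)$. One run of a simple thresholding iteration already attains the leading term.
\end{itemize}

\subsection{Related work on communication with SPARCs}
The closest result is that of Rush and Venkataramanan \cite[Theorem 1]{RV}. For $T$ iterations of AMP, they bound the probability of excess section error rate by $K\exp\{-\kappa L/(\ln M)^{2T-1}\}$, where $K,\kappa$ depend on $T$ and on the target. Bounds of this kind are also known for the soft-decision decoder of Barron and Cho \cite{BC} (see \cite{RV}), for spatially coupled SPARCs \cite{RHV}, and for vector AMP \cite{Xu}. If $M$ is held fixed, the bounds of \cite{JBfast,RV} are exponential in $n$. However, they then apply only above a positive floor on the section error rate, and their exponents vanish as $M$ grows. Our exponents do not depend on how $M$ grows. They concern the SPARC ensemble; for other codes, positive exponents in polynomial time go back to Forney \cite{Forney}.

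Several ingredients come from earlier work. Thresholding normalized residual correlations near $\sqrt{2\ln M}$ is the idea of \cite{JBfast}, where a modified statistic is analyzed to avoid the dependence between residuals and columns. Our threshold function is related to firm shrinkage \cite{GB}. Lemma \ref{lem:softmax} is a random energy model calculation \cite{Derrida}; the transition it describes appears for SPARCs in \cite{RGV,BK}. Lemma \ref{lem:diffuse} uses Maurey's sampling argument \cite{Pisier}. The converse uses the truncated likelihood ratio method for matrix-vector queries of Simchowitz, El Alaoui and Recht \cite{SER}. Optimality of AMP among first-order methods, for the typical error in proportional dimensions, is due to Celentano, Montanari and Wu \cite{CMW}.

\subsection{Paper outline and Notation}
Sections \ref{sec:code} and \ref{sec:dec} define the code and the decoders, and Section \ref{sec:perf} states the results. Section \ref{sec:amp} analyzes AMP, Section \ref{sec:ach} analyzes the thresholding decoder, and Section \ref{sec:conv} proves the converse.

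\emph{Notation}: We write $\norm{\cdot}$ for the Euclidean or operator norm, $B^*$ for a transpose, $A_j$ for column $j$ of $A$, and $t_+=\max(t,0)$. The orthogonal projection onto a subspace $\mc V$ is $\mathsf P_{\mc V}$. A \emph{Gaussian matrix} has $n$ rows and i.i.d.\ $\mc N(0,1/n)$ entries. Rates are in nats.

\section{The Sparse Regression Codebook}\label{sec:code}
Rescale so that $\sigma^2+P=1$, which gives $\sigma^2=e^{-2\C}$. Fix $0<R<\C$ and put
\[ r=R/\C,\qquad \delta=\ln(1/r),\qquad m=\ln M,\qquad N=ML. \]
All limits are taken as $L,M\to\infty$ with $Lm=nR$. This includes the choice $M=L^{\mathsf a}$ of \cite{RGV}. Note that $L=o(n)$.

The design $A$ is an $n\times N$ Gaussian matrix whose columns are divided into $L$ sections of size $M$. For $v\in\mathbb R^N$, we write $v_\ell$ for section $\ell$ and $v_j$ for entry $j$. The message $\beta$ has one non-zero entry in section $\ell$, of value $c_\ell=\sqrt{nP_\ell}$, at a position $j_\ell$. These positions are independent and uniform. Let $J=\{j_1,\dots,j_L\}$; the indices outside $J$ are called \emph{wrong}. The decoder receives
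\[ y=A\beta+w,\qquad w\sim\mc N(0,\sigma^2\mathsf I), \]
and probabilities are over the independent $A,\beta,w$.

\emph{Power Allocation}: We use the exponential allocation of \cite{JBfast,RGV}. With $u_\ell=2\C\ell/L$,
\begin{equation}\label{eq:power}
P_\ell=e^{-u_{\ell-1}}-e^{-u_\ell},\qquad c_\ell^2=\frac{2m}{r}\,e^{-u_\ell}(1+o(1))\quad\text{uniformly in }\ell.
\end{equation}
The identity $2m/(rn)=2\C/L$ will turn sums over sections into Riemann sums in $u$.

The \emph{hard decision} from $b\in\mathbb R^N$ is the message $\hat\beta$ that selects a largest entry of $b$ in each section. Its section error rate is $\Esec=\frac1L\abs{\{\ell:\hat\beta_\ell\ne\beta_\ell\}}$. An error in section $\ell$ forces $\norm{b_\ell-\beta_\ell}^2\ge c_\ell^2/2$, and $LP_\ell\ge2\C\sigma^2$. Therefore
\begin{equation}\label{eq:hard}
\Esec\le \frac{\norm{b-\beta}^2}{n\C\sigma^2}.
\end{equation}

\section{The Channel Decoders}\label{sec:dec}
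\subsection{The AMP Decoder}
Let $\tau_t^2=e^{-\min(t\delta,\,2\C)}$ and $T^*=\lceil2\C/\delta\rceil$. These are the limiting state evolution parameters and the number of iterations used in \cite{RGV}. Starting from $\beta^0=0$ and $z^0=y$, the decoder computes $\xi^t=\beta^t+A^*z^t$ and
\begin{align}
\beta^{t+1}_j&=c_\ell\,\frac{\exp(c_\ell\xi^t_j/\tau_t^2)}{\sum_{i\in\sec(\ell)}\exp(c_\ell\xi^t_i/\tau_t^2)},\qquad j\in\sec(\ell),\label{eq:amp1}\\
z^{t+1}&=y-A\beta^{t+1}+\frac{z^t}{\tau_t^2}\Big(P-\frac{\norm{\beta^{t+1}}^2}{n}\Big),\label{eq:amp2}
\end{align}
where $\sec(\ell)$ is the index set of section $\ell$. After $T$ iterations it returns the hard decision from $\beta^T$.

\subsection{The Thresholding Decoder}
The parameters are $a>0$ with $r_a:=(1+a)r<1$, a level $x\in(0,2\C)$, a gain $s>1$, an integer $T$, and real memory coefficients $\Gamma=(\Gamma_{t,i})_{0\le i<t\le T}$. None of them depends on $n$. Set
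\[
\theta=\sqrt{2(1+a)m},\quad \Delta=\frac{2\C-x}{T},\quad \nu_t^2=e^{-t\Delta},\quad \lambda_t=\frac{s}{\nu_t},\quad \alpha_t=\frac{s-\sqrt{r_a}}{\nu_t}.
\]
Starting from $\beta^0=0$, compute for $t=0,\dots,T$
\begin{align}
z^t&=y-A\beta^t+\sqrt n\sum_{i<t}\Gamma_{t,i}\,\hat z^i,\qquad \hat z^t=z^t/\norm{z^t},\label{eq:th1}\\
\xi^t&=\sqrt n\,A^*\hat z^t+\lambda_t\beta^t,\label{eq:th2}\\
\beta_j^{t+1}&=\min\{c_\ell,\ (\xi^t_j-\theta)_+/\alpha_t\},\qquad j\in\sec(\ell).\label{eq:th3}
\end{align}
If $z^t=0$, take $\hat z^t$ to be a fixed unit vector. The \emph{plain} decoder sets $\Gamma=0$ and returns the hard decision from $\beta^T$. The \emph{list} decoder runs once for each $\Gamma$ in a fixed finite set and returns all the resulting vectors $\beta^T$. Both take $O(nN)$ operations.

\subsection{First-Order Decoders}
\begin{defi}
A decoder is \emph{first-order} if, for some $Q$ independent of $n$, it observes $y$, accesses $A$ only through at most $Q$ products of the form $Av$ or $A^*u$, and returns at most $Q$ vectors. Each query and each output may be any measurable, possibly randomized, function of $y$ and the earlier answers.
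\end{defi}
Computation between queries is not restricted. All the decoders above are first-order.

\section{Performance of the Decoders}\label{sec:perf}
We first describe the exponent. Let $\varphi(s)=\frac12(s^2-1)-\ln s\ge0$. For $r\in(0,1)$ and $x>0$ define
\begin{align}
E(r,x)&=\max_{s>0}\Big\{\frac12\int_0^x\big(se^{-u/2}-\sqrt r\big)_+^2\,du-\varphi(s)\Big\},\label{eq:E}\\
E_*(r)&=(1+r)\ln\frac{1+r}{2r}+\frac12\ln r-\frac{1-r}{2},\qquad h(r)=2\ln\frac{1+r}{2r}.\nonumber
\end{align}

\begin{lem}\label{lem:E}
The function $E$ is positive and continuous. The maximizer $s$ in \eqref{eq:E} is unique, exceeds $1$, and satisfies
\begin{equation}\label{eq:foc}
\int_0^xe^{-u/2}\big(se^{-u/2}-\sqrt r\big)_+\,du=s-1/s.
\end{equation}
We have $E(r,x)\le E_*(r)$. If $x\ge h(r)$, equality holds and $s=(1+r)/(2\sqrt r)$. As $\delta=\ln(1/r)\to0$, this value of $s$ is $1+O(\delta^2)$, and
\[ h(r)=\delta+O(\delta^2),\qquad E_*(r)=\delta^3/24+O(\delta^4). \]
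\end{lem}
\begin{proof} See the Appendix. \end{proof}

\begin{thm}\label{thm:amp}
Fix $R<\C$, $\epsilon>0$ and $T\ge T^*$. There is a constant $c=c(\snr,R,\epsilon,T)>0$ such that the AMP decoder \eqref{eq:amp1}--\eqref{eq:amp2} satisfies
\[ \prob(\Esec>\epsilon)\le e^{-cn}\qquad\text{for all large }n. \]
\end{thm}

\begin{thm}\label{thm:list}
Fix $R<\C$ and $x\in(0,2\C)$. Let $\mc F_x$ be the event that every vector $b$ returned by the decoder has $\norm{b-\beta}^2>n\sigma^2(e^x-1)$.
\begin{enumerate}
\item[(a)] For every $E_0<E(r,x)$, the list thresholding decoder with suitable parameters has $\prob(\mc F_x)\le e^{-nE_0}$ for all large $n$.
\item[(b)] Every first-order decoder has $\prob(\mc F_x)\ge e^{-nE(r,x)-o(n)}$. If it returns a single message, then for every $\epsilon\in(0,1)$,
\[ \prob(\Esec>\epsilon)\ge e^{-nE_*(r)-o(n)}. \]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:single}
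Fix $\snr$ and $\epsilon\in(0,1)$. There are constants $\delta_0,K_*>0$ such that the following hold for every fixed rate $R=\C e^{-\delta}$ with $0<\delta<\delta_0$.
\begin{enumerate}
\item[(a)] Over first-order decoders that return a single message,
\[ \sup\ \liminf\ -\frac1n\ln\prob(\Esec>\epsilon)=E_*(R/\C). \]
The supremum is approached by decoders that take $O(nN)$ operations.
\item[(b)] The plain thresholding decoder, with suitable parameters and $T\le K_*\delta^{-5/4}$, satisfies for all large $n$
\[ \prob(\Esec>2\delta/\C)\le\exp\Big\{-n\Big(\frac{\delta^3}{24}-K_*\delta^{13/4}\Big)\Big\}. \]
\end{enumerate}
\end{thm}

\emph{Remarks}:
\begin{enumerate}
\item Theorem \ref{thm:amp} implies \cite[Theorem 1]{RGV} by the Borel--Cantelli lemma. By Theorem \ref{thm:list}(b), its order $n$ cannot be improved. We do not compute $c$, and we do not claim that \eqref{eq:amp1}--\eqref{eq:amp2} attains $E_*$.
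\item As $x$ ranges over $(0,2\C)$, the level $\sigma^2(e^x-1)$ ranges over $(0,P)$. Thus Theorem \ref{thm:list} covers every nontrivial squared error.
\item If $M\ge L$ is a prime power, an outer Reed--Solomon code of rate $1-2\epsilon$ corrects a fraction $\epsilon$ of section errors \cite{JBml,JBfast}. Theorem \ref{thm:amp} then gives exponentially small \emph{message} error probability at all rates below $\C$. At overall rate $R'$ near $\C$, Theorem \ref{thm:single}(b) gives a message error exponent of order at least $(\C-R')^3$.
\item The cubic order comes from the restriction on the decoder. Exhaustive search on the same code has an exponent of order at least $\delta^2$; see the end of Section \ref{sec:ach}.
\item The number of runs used for Theorems \ref{thm:list}(a) and \ref{thm:single}(a) is independent of $n$ but very large. The converse does not cover decoders whose number of iterations grows with $n$.
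\end{enumerate}

\section{Proof of Theorem \ref{thm:amp}}\label{sec:amp}
\subsection{Definitions and Useful Facts}
In this section and the next we condition on $\beta$. An event is \emph{overwhelming} if, for some $c>0$, it fails with probability at most $e^{-cn}$ for all large $n$. A random variable $Y$ is \emph{negligible} if $\{\abs Y\le\gamma\}$ is overwhelming for each fixed $\gamma>0$. On $\mathbb R^N$ we use the dual norms
\[ \norm v_{1,2}^2=\sum_\ell\norm{v_\ell}_1^2,\qquad \norm v_{\infty,2}^2=\sum_\ell\norm{v_\ell}_\infty^2. \]

\begin{fact}[{\cite[Theorem II.13]{DS}}]\label{f:sv}
For $d\le n$ and $t>0$, all singular values of an $n\times d$ Gaussian matrix lie within $\sqrt{d/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$.
\end{fact}

\begin{fact}\label{f:op}
Let $K_0=2+\sqrt{2\C+4}$. For large $n$, except with probability $e^{-n}$, we have $\norm{A^*u}_{\infty,2}\le K_0\norm u$ and $\norm{Av}\le K_0\norm v_{1,2}$ for all $u,v$.
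\end{fact}
\begin{proof}
$\norm{A^*u}_{\infty,2}$ is the maximum of $\norm{A_I^*u}$ over the $e^{nR}$ sets $I$ with one index per section. Apply Fact \ref{f:sv} to each $A_I$. The second inequality follows by duality.
\end{proof}

\begin{fact}\label{f:count}
Consider at most $L$ independent events, each of probability at most $M^{-\kappa}$. The probability that at least $\gamma L$ of them occur is at most $2^LM^{-\kappa\gamma L}=e^{-\kappa\gamma Rn+o(n)}$.
\end{fact}

\subsection{Two Lemmas on the Denoiser}
The first lemma describes \eqref{eq:amp1} in one section, and allows a perturbation that may depend on everything else.

\begin{lem}\label{lem:softmax}
Fix $\gamma\in(0,\frac12)$ and $\kappa=\gamma^2/100$. Let $b=\rho\sqrt{2m}$, with $\rho$ in a fixed compact subset of $(0,\infty)$. Let $g_1=b$ and let $g_2,\dots,g_M$ be i.i.d.\ $\mc N(0,1)$. For $\zeta\in\mathbb R^M$, define the probability vector $p_j\propto e^{bg_j+\zeta_j}$. For large $M$, outside an event of probability at most $M^{-\kappa/2}$, the following hold for all $\zeta$ with $\norm\zeta_\infty\le\kappa m$.
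\begin{enumerate}
\item[(a)] If $\rho\ge1+\gamma$, then $p_1\ge1-M^{-\kappa}$.
\item[(b)] If $\rho\le1-\gamma$, then the set $W=\{j\ge2:\abs{g_j-b}\le\frac\gamma4\sqrt{2m}\}$ satisfies $p(W)\ge1-M^{-\kappa}$ and $\max_{j\in W}p_j\le M^{-\kappa}$.
\end{enumerate}
\end{lem}
\begin{proof}
The perturbation changes each ratio of weights by a factor of at most $M^{2\kappa}$.

(a) By Markov's inequality, $\sum_{j\ge2}e^{\sqrt{2m}g_j}\le M^{2+\gamma}$ except with probability $M^{-\gamma}$. Since $\rho\ge1$, this gives $\sum_{j\ge2}e^{bg_j}\le M^{(2+\gamma)\rho}$. As $e^{bg_1}=M^{2\rho^2}$, we obtain $1-p_1\le M^{2\kappa-\gamma}\le M^{-\kappa}$.

(b) Here $1-\rho^2\ge\gamma$. The number of $j\ge2$ with $g_j\in[b,b+1]$ is binomial with mean $M^{1-\rho^2-o(1)}$. By Chebyshev's inequality it exceeds half its mean except with probability $M^{-\gamma+o(1)}$. In that case $\sum_je^{bg_j}\ge M^{1+\rho^2-\kappa}$. Next,
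\[
\expec\sum_{j\ge2,\,j\notin W}e^{bg_j}\le Me^{b^2/2}\,\prob\big(\abs{g_2}>\tfrac\gamma4\sqrt{2m}\big)\le M^{1+\rho^2-\gamma^2/16}.
\]
So this sum is at most $M^{1+\rho^2-5\kappa}$ except with probability $M^{-\kappa}$, and its indices then have total weight at most $M^{-2\kappa}$. Finally, for $j\in W\cup\{1\}$ we have $e^{bg_j}\le M^{2\rho^2+\gamma/2}\le M^{1+\rho^2-\gamma/2}$. Hence $p_j\le M^{3\kappa-\gamma/2}\le M^{-2\kappa}$, and both claims follow.
\end{proof}

The second lemma shows that a Gaussian matrix nearly annihilates spread-out weights, even if they depend mildly on the matrix.

\begin{lem}\label{lem:diffuse}
Fix $\kappa\in(0,1)$ and a probability vector $\pi_\ell$ on each section. Let $B$ be an $n\times N$ Gaussian matrix. For large $n$, the following holds except with probability $e^{-n/2}$. Take any set $S$ of sections and any probability vectors $p_\ell\le M^{2\kappa}\pi_\ell$, $\ell\in S$. Let $\mu_\ell=c_\ell p_\ell$ for $\ell\in S$ and $\mu_\ell=0$ otherwise. Then
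\[ \norm{B\mu}^2\le4(1+4R)(\norm\mu^2+\kappa n). \]
\end{lem}
\begin{proof}
Let $S\neq\emptyset$ and $k=\lceil1/\kappa\rceil\le2/\kappa$. Draw $k$ indices independently in each section $\ell\in S$. Let $X_\ell$ be $c_\ell$ times their empirical distribution, and let $X_\ell=0$ for $\ell\notin S$. Write $\expec_\pi$ or $\expec_p$ for the average over the draws, according to the law used. Put $Y=\norm{BX}^2/(4\norm X^2)$.

For fixed $X$, the mean of $e^{nY}$ over $B$ is $2^{n/2}$. Hence $\expec_\pi e^{nY}\le e^n$ for all $S$, except with probability $2^{L+n/2}e^{-n}\le e^{-n/2}$. On this event every admissible $p$ satisfies
\[ \expec_pe^{nY}\le M^{2\kappa kL}e^n\le e^{(1+4R)n}, \]
so $\expec_pY\le1+4R$ by Jensen's inequality. Also $\expec_pX=\mu$ and $\expec_p\norm X^2\le\norm\mu^2+n/k$. The Cauchy--Schwarz inequality now gives the claim, since $\norm{B\mu}^2\le(\expec_p\norm{BX})^2\le4\,\expec_pY\,\expec_p\norm X^2$.
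\end{proof}

\subsection{Main Convergence Lemma}
Let $D_t=\{\ell:u_\ell\le t\delta\}$. Let $\bar\beta^t$ equal $\beta$ on the sections in $D_t$ and vanish elsewhere, and put $\bar z^t=y-A\bar\beta^t$. The vector $\bar z^t$ depends only on $A_J$ and $w$.

\begin{lem}\label{lem:main}
For each fixed $t$, the AMP iterates are such that $\norm{\beta^t-\bar\beta^t}/\sqrt n$ and $\norm{z^t-\bar z^t}/\sqrt n$ are negligible.
\end{lem}
\begin{proof}
Both vanish at $t=0$. Assume the claim at time $t$. Write $\tau=\tau_t$, $\hat z=\bar z^t/\norm{\bar z^t}$, and $g_j=\sqrt nA_j^*\hat z$ for wrong $j$. Given $(A_J,w)$, the $g_j$ are i.i.d.\ $\mc N(0,1)$. On an enlarged probability space we may write
\begin{equation}\label{eq:split}
A_j=g_j\hat z/\sqrt n+(\mathsf I-\hat z\hat z^*)B_j\qquad(j\text{ wrong}),
\end{equation}
with $B$ a Gaussian matrix independent of $(A_J,w,g)$.

\emph{Step 1: The test statistic.} Let $B_0=[A_J\mid w/(\sigma\sqrt n)]$. By Fact \ref{f:sv}, $\norm{B_0^*B_0-\mathsf I}$ is negligible. The vector $\bar z^t$ is the image under $B_0$ of $((\beta-\bar\beta^t)_J,\sigma\sqrt n)$, whose squared norm is $n(\tau^2+o(1))$. Therefore
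\begin{equation}\label{eq:negl}
\norm{\bar z^t-\tau\sqrt n\,\hat z}/\sqrt n\quad\text{and}\quad\norm{(\bar\beta^t+A^*\bar z^t-\beta)_J}/\sqrt n\quad\text{are negligible.}
\end{equation}
Define $\tilde\xi_{j_\ell}=c_\ell$, and $\tilde\xi_j=\tau g_j$ for wrong $j$. By \eqref{eq:negl}, Fact \ref{f:op} and the induction hypothesis, $Y=\norm{\xi^t-\tilde\xi}_{\infty,2}/\sqrt n$ is negligible.

\emph{Step 2: The new estimate.} Fix a small $\gamma>0$ and $\kappa=\gamma^2/100$. The constants in $O(\cdot)$ below do not depend on $\gamma$. In section $\ell$, the weights $\beta^{t+1}_\ell/c_\ell$ have the form in Lemma \ref{lem:softmax}, with
\[ b_\ell=c_\ell/\tau,\qquad \rho_\ell^2=e^{\delta-u_\ell}\tau^{-2}(1+o(1)),\qquad \zeta_\ell=c_\ell(\xi^t-\tilde\xi)_\ell/\tau^2. \]
Call $\ell$ \emph{bad} if $\abs{\rho_\ell-1}<\gamma$, if the exceptional event of Lemma \ref{lem:softmax} occurs in it, or if $\norm{\zeta_\ell}_\infty>\kappa m$. There are $O(\gamma L)$ sections of the first kind. By Fact \ref{f:count}, it is overwhelming that at most $\gamma L$ are of the second kind. The same holds for the third kind, because $\sum_\ell\norm{\zeta_\ell}_\infty^2=O(m^2LY^2)$. We work on these events from now on.

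A good section with $\rho_\ell\ge1+\gamma$ lies in $D_{t+1}$. The set $S$ of good sections with $\rho_\ell\le1-\gamma$ is disjoint from $D_{t+1}$. For $\ell\in S$, let $p_\ell$ be the weight vector conditioned on the set $W_\ell$ of Lemma \ref{lem:softmax}(b), and form $\mu$ as in Lemma \ref{lem:diffuse}. Lemma \ref{lem:softmax} controls the good sections, and a bad section contributes at most $4c_1^2$ to the squared norm below. Thus
\begin{equation}\label{eq:decomp}
\norm{\beta^{t+1}-\bar\beta^{t+1}-\mu}_{1,2}^2=O(\gamma n),\qquad\norm\mu^2\le2nM^{-\kappa}.
\end{equation}
In particular, $\norm{\beta^{t+1}-\bar\beta^{t+1}}=O(\sqrt{\gamma n})$.

\emph{Step 3: The new residual.} Put $\Pi=\sum_{\ell\notin D_{t+1}}P_\ell$. By \eqref{eq:split} and the definition of $W_\ell$,
\[
\hat z^*A\mu=\frac1{\sqrt n}\sum_{\ell\in S}c_\ell\big(c_\ell/\tau+O(\gamma\sqrt m)\big)=\sqrt n\,\big(\Pi/\tau+O(\gamma)\big).
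\]
Let $\pi_\ell$ be proportional to $e^{b_\ell g_j}$ on $W_\ell$, or uniform on the section if $W_\ell$ is empty. These vectors are independent of $B$, and $p_\ell\le M^{2\kappa}\pi_\ell$ for $\ell\in S$. Lemma \ref{lem:diffuse} and \eqref{eq:decomp} give $\norm{B\mu}=O(\sqrt{\gamma n})$ on an overwhelming event. With \eqref{eq:negl} and the induction hypothesis, it is therefore overwhelming that
\[ \norm{A\mu-(\Pi/\tau^2)z^t}=O(\sqrt{\gamma n}). \]
Step 2 also gives $P-\norm{\beta^{t+1}}^2/n=\Pi+O(\sqrt\gamma)$. So the Onsager term in \eqref{eq:amp2} cancels $A\mu$ up to an error of norm $O(\sqrt{\gamma n})$. Applying Fact \ref{f:op} to \eqref{eq:decomp}, we conclude that $\norm{z^{t+1}-\bar z^{t+1}}=O(\sqrt{\gamma n})$ on an overwhelming event. Since $\gamma$ is arbitrary, the induction is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:amp}}
For $T\ge T^*$ we have $\bar\beta^T=\beta$. By Lemma \ref{lem:main} and \eqref{eq:hard}, $\Esec$ is negligible. None of the exponential rates in the proof depends on the relative growth of $L$ and $M$. \hfill$\square$

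\section{Proof of Theorems \ref{thm:list}(a) and \ref{thm:single}}\label{sec:ach}
The iterates are now those of \eqref{eq:th1}--\eqref{eq:th3}, and the gain $s$ is the maximizer for $E(r_a,x)$. The main point is that a wrong column crosses the threshold with probability below $1/M$. This pays for a union bound over its identity, and what remains of the column after a shift is dominated by a Gaussian.

\subsection{Distribution Lemma}
Fix $\Gamma$. Let $F_t$ be the set of wrong $j$ for which $\xi^t_j>\theta$ holds for the first time at step $t$, and let $F=F_0\cup\dots\cup F_T$. Then $\beta^t$ is supported on $J\cup F_0\cup\dots\cup F_{t-1}$. Define
\[
\tilde A_j=A_j\ \ (j\in J),\qquad \tilde A_j=A_j-\frac{\theta}{\sqrt n}\hat z^t\ \ (j\in F_t),\qquad \tilde B=\Big[\tilde A_{J\cup F}\ \Big|\ \frac{w}{\sigma\sqrt n}\Big].
\]

\begin{lem}\label{lem:shift}
Let $f=(f_0,\dots,f_T)$ be disjoint sets of wrong indices, of total size $\abs f$. Let $B$ be a Gaussian matrix with $L+\abs f+1$ columns. For every measurable set $\mc B$,
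\[ \prob\big((F_0,\dots,F_T)=f,\ \tilde B\in\mc B\big)\le M^{-(1+a)\abs f}\,\prob(B\in\mc B). \]
\end{lem}
\begin{proof}
Modify the recursion by setting $\beta_j^{t+1}=0$ for every wrong $j\notin f_0\cup\dots\cup f_t$. Define $\tilde B$ from this recursion, with $f_t$ in place of $F_t$. On the event in question nothing changes, and $\sqrt nA_j^*\hat z^t>\theta$ for all $j\in f_t$.

In the modified recursion, $\hat z^t$ is a function of $w$ and the columns indexed by $J\cup f_0\cup\dots\cup f_{t-1}$. The columns in $f_t$ are independent of these. For $v\ge0$ we have $e^{-(v+\theta)^2/2}\le e^{-\theta^2/2}e^{-v^2/2}$. Hence, for a fixed unit vector $u$ and any measurable $\Phi\ge0$,
\[
\expec\big[\Phi(A_j-\theta u/\sqrt n)\,\mathbf 1\{\sqrt nA_j^*u>\theta\}\big]\le M^{-(1+a)}\,\expec\,\Phi(A_j).
\]
Use this to integrate out the columns in $f_T$, then those in $f_{T-1}$, and so on down to $f_0$.
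\end{proof}

\subsection{A Uniform Large Deviation Bound}
\begin{lem}\label{lem:unif}
Fix $E_1>0$ and a sequence $d_n=o(n)$. Let $B$ be an $n\times d$ Gaussian matrix with $d\le d_n$. Except with probability $e^{-nE_1+o(n)}$, uniformly in $d$, every unit vector $v$ and every $s>0$ satisfy
\begin{equation}\label{eq:unif}
\varphi(\norm{Bv})\le E_1,\qquad \Big\lVert\frac{B^*Bv}{\norm{Bv}}-sv\Big\rVert^2\le2E_1+2\varphi(s).
\end{equation}
\end{lem}
\begin{proof}
Put $\chi=\norm{Bv}$, $Z=B^*Bv/\chi-\chi v$ and $I(v)=\varphi(\chi)+\frac12\norm Z^2$. We have $Z\perp v$, and
\[ \varphi(\chi)+\varphi(s)-\tfrac12(\chi-s)^2=\chi s-1-\ln(\chi s)\ge0. \]
It therefore suffices to show that $I(v)\le E_1$ for all unit $v$.

Fix $v$. Since $Z=(\mathsf I-vv^*)B^*(Bv/\chi)$, the variable $n\norm Z^2$ is chi-squared with $d-1$ degrees of freedom and independent of $\chi$. By Stirling's formula, $\chi$ has density $O(\sqrt n)\chi^{-1}e^{-n\varphi(\chi)}$. So for fixed $p\in(0,1)$,
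\[ \expec e^{pnI(v)}=O(\sqrt n)(1-p)^{-(d-1)/2}=e^{o(n)}. \]
Letting $p\uparrow1$ in Markov's inequality gives $\prob(I(v)>E')\le e^{-nE'+o(n)}$ for every $E'>0$.

Now fix $E'\in(0,E_1)$. By Fact \ref{f:sv}, $\norm B$ is bounded by a constant except with probability $e^{-nE_1}$. Suppose that this bound holds. If $I(v')\le E'$, then $\norm{Bv'}$ is bounded below. So $I$ is Lipschitz in a neighborhood of $v'$, with radius and constant depending only on $E_1$. Consequently there is a constant $\gamma>0$ such that $I\le E'$ on a $\gamma$-net of the sphere implies $I\le E_1$ everywhere. Such a net exists with at most $(1+2/\gamma)^d=e^{o(n)}$ points. Take a union bound and let $E'\uparrow E_1$.
\end{proof}

Fix $E_1>0$. Let $\mc G_\Gamma$ be the event that $\abs F\le LE_1/(aR)$ and that $\tilde B$ satisfies \eqref{eq:unif}. We have
\[ \sum_fM^{-\abs f}\le\big(1+(T+1)/M\big)^{N}\le e^{(T+1)L}=e^{o(n)}. \]
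If $\abs f>LE_1/(aR)$, then $M^{-a\abs f}\le e^{-nE_1}$. For all other $f$, Lemma \ref{lem:unif} applies. Summing the bound of Lemma \ref{lem:shift} over $f$ gives
\begin{equation}\label{eq:good}
\prob(\mc G_\Gamma^c)\le e^{-nE_1+o(n)}.
\end{equation}
On $\mc G_\Gamma$ the singular values of $\tilde B$ lie in $[1/K,K]$, where $K$ depends only on $E_1$. We take $K=5$ when $E_1\le1$. Define the ideal memory coefficients
\[ \Gamma^\circ_{t,i}=\frac\theta n\sum_{j\in F_i}\beta_j^t\ge0. \]
By \eqref{eq:power} and $1+a<1/r$, on $\mc G_\Gamma$ and for large $n$ they satisfy
\begin{equation}\label{eq:gmax}
\sum_{i<t}\Gamma^\circ_{t,i}\le\frac{\theta c_1\abs F}{n}\le\frac{3E_1}{ar}.
\end{equation}

\subsection{Progress in One Iteration}
Let $V_t=\sigma^2+\norm{\beta-\beta^t}^2/n$. Given a tolerance $\omega>0$, define $E_2$ by
\begin{equation}\label{eq:E2}
\sqrt{2E_2+2\varphi(s)}=\sqrt{2E_1+2\varphi(s)}+2K^2\omega/\sigma.
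\end{equation}

\begin{lem}\label{lem:step}
Suppose that $E_2<E(r_a,x)$ and that $T$ is large enough to give
\begin{equation}\label{eq:Delta}
\Delta\le\frac{E(r_a,x)-E_2}{(s-\sqrt{r_a})^2}.
\end{equation}
Let $n$ be large. Assume that $\mc G_\Gamma$ holds and that $\sum_{i<t}\abs{\Gamma_{t,i}-\Gamma^\circ_{t,i}}\le\omega$ for all $t\le T$. Then for every $t\le T$ we have $V_t\le\nu_t^2$, and there is $g\in\mathbb R^N$ with
\begin{equation}\label{eq:g}
\frac{\norm g^2}{2n}\le E_2+\varphi(s),\qquad\xi^t_{j_\ell}\ge\lambda_tc_\ell-\abs{g_{j_\ell}}\ \ (\ell\le L),\qquad\xi_j^t\le\theta+\abs{g_j}\ \ (j\text{ wrong}).
\end{equation}
In particular, $\norm{\beta^T-\beta}^2\le n\sigma^2(e^x-1)$.
\end{lem}
\begin{proof}
We have $V_0=1=\nu_0^2$. Assume $V_t\le\nu_t^2$, and write $\lambda=\lambda_t$, $\alpha=\alpha_t$.

\emph{Step 1: Proof of \eqref{eq:g}.} The error $q=\beta-\beta^t$ is non-negative on $J$, non-positive on $F$, and zero elsewhere. The vector $v=(q_{J\cup F},\sigma\sqrt n)/\sqrt{nV_t}$ has unit norm, and
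\[ \tilde z:=\sqrt{nV_t}\,\tilde Bv=y-A\beta^t+\sqrt n\sum_{i<t}\Gamma^\circ_{t,i}\hat z^i. \]
Thus $\norm{z^t-\tilde z}\le\omega\sqrt n$ and $\norm{\tilde z}\ge\sigma\sqrt n/K$. It follows that $\hat z^t$ is within $2K\omega/\sigma$ of $\tilde z/\norm{\tilde z}$. Let $\lambda'=s/\sqrt{V_t}\ge\lambda$, and set
\[ g_j=\sqrt n\,\tilde A_j^*\hat z^t-\lambda'q_j\quad(j\in J\cup F),\qquad g_j=0\quad\text{otherwise.} \]
The entries on $J\cup F$ are entries of $\sqrt n(\tilde B^*\hat z^t-sv)$. So \eqref{eq:unif}, \eqref{eq:E2} and $\norm{\tilde B}\le K$ give the bound on $\norm g$. For the other two bounds, the signs of $q$ yield
\begin{align*}
\xi^t_j&=\lambda c_\ell+g_j+(\lambda'-\lambda)q_j\ge\lambda c_\ell+g_j&&(j=j_\ell),\\
\xi^t_j&=\theta\,(\hat z^i)^*\hat z^t+g_j+(\lambda'-\lambda)q_j\le\theta+g_j&&(j\in F_i).
\end{align*}
A wrong $j\notin F$ has $\xi_j^t\le\theta$ by definition.

\emph{Step 2: The next error.} Let $q'=\beta-\beta^{t+1}$. For wrong $j$, \eqref{eq:th3} and \eqref{eq:g} give $\alpha\abs{q'_j}\le\abs{g_j}$. For $j=j_\ell$ they give
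\[ 0\le\alpha q_j'\le\min\{\alpha c_\ell,\ (d_\ell+\abs{g_j})_+\},\qquad d_\ell:=\theta-(\lambda-\alpha)c_\ell. \]
If $d_\ell\le0$, then again $\alpha q_j'\le\abs{g_j}$. If $d_\ell>0$, put $p_\ell=(\lambda c_\ell-\theta)_+=(\alpha c_\ell-d_\ell)_+$. We claim that
\[ (\alpha q'_j)^2\le g_j^2+\alpha^2c_\ell^2-p_\ell^2. \]
This is clear when $\abs{g_j}\ge p_\ell$. When $\abs{g_j}<p_\ell$, it follows from
\[ (d_\ell+\abs{g_j})^2-g_j^2\le(d_\ell+p_\ell)^2-p_\ell^2=\alpha^2c_\ell^2-p_\ell^2. \]
Summing over all entries,
\begin{equation}\label{eq:sum}
\alpha^2\norm{q'}^2\le\norm g^2+\sum_{\ell:\,d_\ell>0}(\alpha^2c_\ell^2-p_\ell^2).
\end{equation}
The condition $d_\ell>0$ means $c_\ell^2<2m\nu_t^2/r$, that is, $u_\ell>t\Delta+o(1)$. By \eqref{eq:power},
\[
\frac1n\sum_{d_\ell>0}c_\ell^2\to\nu_t^2-\sigma^2,\qquad
\frac1n\sum_{d_\ell>0}p_\ell^2\to\int_0^{2\C-t\Delta}(se^{-u/2}-\sqrt{r_a})_+^2\,du.
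\]
Since $2\C-t\Delta\ge x$, the integral is at least $2E(r_a,x)+2\varphi(s)$. Now \eqref{eq:sum} and \eqref{eq:Delta} give
\[ V_{t+1}\le\nu_t^2-\frac{2(E(r_a,x)-E_2)}{\alpha^2}+o(1)\le\nu_t^2(1-2\Delta)+o(1), \]
where the $o(1)$ is deterministic. For large $n$ this is at most $\nu_t^2e^{-\Delta}$, which completes the induction. The last assertion holds because $\nu_T^2=\sigma^2e^x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}(a)}
We may assume $E_0>0$. By continuity, choose $a$, then $E_1$, then $\omega$, so that $E_0<E_1<E_2<E(r_a,x)$. Choose $T$ to satisfy \eqref{eq:Delta}. Let the decoder try every $\Gamma$ whose entries are multiples of $\omega/T$ in $[0,3E_1/(ar)]$. There are finitely many such arrays. By \eqref{eq:good}, all the events $\mc G_\Gamma$ hold except with probability $e^{-nE_1+o(n)}$.

The rows of $\Gamma$ before row $t$ determine $\beta^t$ and $F_0,\dots,F_{t-1}$, and hence determine $\Gamma^\circ_{t,\cdot}$. So we can build an array row by row, taking each $\Gamma_{t,i}$ to be the grid point nearest to $\Gamma^\circ_{t,i}$. This array is among those tried. When all the events $\mc G_\Gamma$ hold, \eqref{eq:gmax} shows that it meets the hypotheses of Lemma \ref{lem:step}. Its output then has squared error at most $n\sigma^2(e^x-1)$. \hfill$\square$

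\subsection{Proof of Theorem \ref{thm:single}}
Take $x=h(r)$, which is below $2\C$ for small $\delta$. Since $h$ is decreasing, Lemma \ref{lem:E} gives $E(r_a,x)=E_*(r_a)=O(\delta^3)$, $\varphi(s)=O(\delta^4)$ and $s-\sqrt{r_a}=O(\delta)$. In this subsection, the constants in $O(\cdot)$ depend only on $\snr$ and $\epsilon$.

\textbf{(b)} Let $a=\delta^{5/4}$, so that $E_*(r_a)=\delta^3/24+O(\delta^{13/4})$. Set
\[ E_1=E_*(r_a)-K_1\delta^{13/4},\qquad\omega=3E_*(r_a)/(ar)=O(\delta^{7/4}), \]
where $K_1$ is a constant and $\delta$ is small enough that $E_1>0$. By \eqref{eq:gmax}, $\Gamma=0$ is within tolerance $\omega$ on $\mc G_0$. By \eqref{eq:E2},
\[ E_2-E_1=O(\delta^{3/2}\omega+\omega^2)=O(\delta^{13/4}), \]
with a constant independent of $K_1$. Choose $K_1$ so that $E_*(r_a)-E_2\ge\delta^{13/4}$. Then \eqref{eq:Delta} holds for some $T=O(\delta^{-5/4})$. On $\mc G_0$, Lemma \ref{lem:step} and \eqref{eq:hard} give $\Esec\le(e^x-1)/\C\le2\delta/\C$. The claim follows from \eqref{eq:good}.

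\textbf{(a)} The upper bound on the supremum is Theorem \ref{thm:list}(b). For the lower bound, fix $E_0\in(0,E_*(r))$ and run the list decoder constructed above. We must select one of its runs.

Let $H$ be the set of the first $\lceil(1-\epsilon/2)L\rceil$ sections. For a set $W$ of sections, let $b_W$ denote $b$ with all other sections set to zero. In each run take the hard decision $\hat\beta$ from $\xi^T$. Return the one that minimizes $\norm{y-A\hat\beta_H}$. This decoder is first-order.

\emph{Step 1: One run is very accurate on $H$.} Consider the run to which Lemma \ref{lem:step} applies, with $t=T$. If $\delta$ is small enough that $x<\C\epsilon/2$, then for $\ell\in H$ and large $n$,
\[ \frac{\lambda_Tc_\ell}{\theta}=\frac{s}{\sqrt{r_a}}\,e^{(2\C-x-u_\ell)/2}(1+o(1))\ge e^{\C\epsilon/4}. \]
If a wrong $j$ is selected in such a section, \eqref{eq:g} gives $\abs{g_j}+\abs{g_{j_\ell}}\ge\theta\C\epsilon/4$. Since $\norm g^2=O(\delta^3n)$, this occurs in $O(\delta^3L)$ sections of $H$. On the event of Fact \ref{f:op}, this run therefore has
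\begin{equation}\label{eq:goodrun}
\norm{y-A\hat\beta_H}\le\norm{y-A\beta_H}+O(\delta^{3/2})\sqrt n.
\end{equation}

\emph{Step 2: Inaccurate messages have larger residuals.} For $W\subseteq H$ let $y_W=y-A\beta_{H\setminus W}$. Its entries are i.i.d.\ centered Gaussians of variance $v_W=e^{-u_{\abs H}}+\sum_{\ell\in W}P_\ell$. Because the $P_\ell$ decrease, \eqref{eq:power} gives $v_W\ge v_\emptyset e^{2\C\abs W/L}$. Put $\psi=\delta^{5/4}$. By the chi-squared Chernoff bound, except with probability $2^{L+1}e^{-n\psi^2/8}$,
\[ e^{-\psi}\le\frac{\norm{y_W}^2}{nv_W}\le e^{\psi}\qquad\text{for all }W\subseteq H. \]
Then, by \eqref{eq:goodrun} and for small $\delta$, the returned message $b$ has $\norm{y-Ab_H}^2\le nv_\emptyset e^{2\psi}$.

Let $W$ be the set of sections in $H$ where $b$ is wrong. If $\Esec>\epsilon$, then $\abs W>\epsilon L/2$. Since $y-Ab_H=y_W-Ab_W$, the squared sine of the angle between $y_W$ and $Ab_W$ is at most $\exp(3\psi-2\C\abs W/L)$.

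For fixed $W$ and fixed wrong choices $b_W$, the vector $Ab_W$ is isotropic and independent of $y_W$. The squared sine then has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law, whose distribution function at $t$ is at most $t^{(n-1)/2}$. There are at most $2^L$ sets $W$, and at most $e^{nR\abs W/L}$ choices of $b_W$ for each. So the probability that some choice with $\abs W>\epsilon L/2$ has so small an angle is at most
\[ \exp\big\{-n\big(\tfrac\epsilon2(\C-R)-\tfrac32\psi\big)+o(n)\big\}. \]

The exceptional events have exponents $E_1$, $1$, $\psi^2/8$ and $\frac\epsilon2(\C-R)-\frac32\psi$. The first exceeds $E_0$. The other three exceed $E_*(r)=O(\delta^3)$ once $\delta<\delta_0$, where $\delta_0$ does not depend on $E_0$. \hfill$\square$

Step 2 also proves Remark 4. Exhaustive minimization of $\norm{y-Ab_H}$ satisfies \eqref{eq:goodrun} with no error term. We may then take $\psi=\epsilon(\C-R)/6$, which gives an exponent of order at least $\delta^2$.

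\section{Proof of Theorem \ref{thm:list}(b)}\label{sec:conv}
We construct an event on which each transmitted column is hidden among many wrong columns that have nearly the same correlation with $y$.

\subsection{Definitions for the Proof}
Fix $x'\in(0,2\C]$ and keep only the last $\lfloor x'L/(2\C)\rfloor$ sections. Reveal to the decoder the columns and the message in all other sections, and subtract their contribution from $y$. The revealed data are independent of the remaining problem, so they act as a random seed, which we suppress. From now on $A,\beta,y,J$ refer to the remaining problem, and $c=(c_\ell)$ lists its coefficients. Let
\[ V=\sigma^2+\norm c^2/n\to\sigma^2e^{x'},\qquad Y=\norm y/\sqrt n,\qquad X=\sqrt nA^*y/\norm y. \]
Let $A'=O^*A$, where the columns of $O=O(y)$ are an orthonormal basis of $y^\perp$. We also reveal $X$. Each query to $A$ can then be answered with one query to $A'$.

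Put $\Sigma=\mathsf I-\beta\beta^*/(nV)$. Given $(\beta,y)$, the rows of $A$ are independent, and row $i$ is $\mc N(y_i\beta/(nV),\Sigma/n)$. Hence, given $(\beta,y)$, the vector $X$ and the rows of $A'$ are independent, with
\begin{equation}\label{eq:planted}
X\sim\mc N(Y\beta/V,\Sigma),\qquad\text{rows of }A'\sim\mc N(0,\Sigma/n).
\end{equation}
Let $\prob_0$ be the law under which $\beta,A,y$ are independent with their original marginals. Under $\prob_0$, \eqref{eq:planted} holds with mean zero and with $\mathsf I$ in place of $\Sigma$.

Fix $a\in(0,1)$. In this section let $\theta=\sqrt{2(1-a)m}$ and $r'=(1-a)r$. Let $s$ be the maximizer for $E(r',x')$, and set $\lambda=s/\sqrt V$ and $\mu_\ell=\min(\lambda c_\ell,\theta)$. Define
\[
G=\big\{1/\lambda\le Y\le1/\lambda+1/n,\quad X_{j_\ell}\in[\mu_\ell-1,\mu_\ell]\text{ for all }\ell\big\}.
\]

\subsection{Three Lemmas}
\begin{lem}\label{lem:G}
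$\prob(G)=e^{-nE(r',x')+o(n)}$. Moreover, the law of $(\beta,y,X)$ under $\prob(\cdot\mid G)$ has density at most $e^{o(n)}$ with respect to its law under $\prob_0(\cdot\mid G)$.
\end{lem}
\begin{proof}
Given $\beta$, the variable $Y$ has density $e^{-n\varphi(1/s)+o(n)}$ on its interval. The covariance of $X_J$ in \eqref{eq:planted} has determinant $\sigma^2/V$ and inverse $\mathsf I+cc^*/(n\sigma^2)$. So the conditional density of $X_J$ is
\begin{equation}\label{eq:dens}
\exp\Big\{-\frac{\norm D^2}{2}-\frac{(c^*D)^2}{2n\sigma^2}+o(n)\Big\},\qquad D=X_J-Yc/V.
\end{equation}
Let $p_\ell=(\lambda c_\ell-\theta)_+$ and $k=(s-1/s)/\sqrt V$. On $G$ we have $\norm{D-(kc-p)}=o(\sqrt n)$. Riemann sums and \eqref{eq:foc} give
\[ \norm p^2/n=2E(r',x')+2\varphi(s)+o(1),\qquad c^*p/n=kV+o(1). \]
Using $\norm c^2/n=V-\sigma^2$, we find that uniformly on $G$,
\[ \norm D^2/n=\norm p^2/n-k^2(V+\sigma^2)+o(1),\qquad c^*D/n=-k\sigma^2+o(1). \]
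The joint density of $(Y,X_J)$ on $G$ thus has exponent
\[ \varphi(1/s)+E(r',x')+\varphi(s)-\tfrac12(s-1/s)^2=E(r',x'). \]
The region has volume $1/n$, which proves the first claim.

The likelihood ratio of $(\beta,y,X)$ is \eqref{eq:dens} divided by the standard Gaussian density of $X_J$. Each of these varies on $G$ by a factor of at most $e^{o(n)}$. This proves the second claim.
\end{proof}

\begin{lem}\label{lem:null}
For each $\gamma>0$ there is $\kappa>0$ such that, for large $n$, every vector $v=v(y,A)$ with $\norm v\le1$ satisfies
\[ \prob_0(\abs{v^*\beta}>\gamma\sqrt n\mid G)\le e^{-\kappa n}. \]
\end{lem}
\begin{proof}
Work under $\prob_0(\cdot\mid G)$, and let $W_\ell=\{j\in\sec(\ell):X_j\in[\mu_\ell-1,\mu_\ell]\}$. The variables $\abs{W_\ell}-1$ are independent binomials. For large $n$ the intervals lie in $[0,\theta]$, so the means are at least $M^a/3$. Call $\ell$ \emph{thin} if $\abs{W_\ell}<M^{a/2}$. By Chebyshev's inequality this has probability at most $M^{-a/2}$. Given $(y,A)$, the $j_\ell$ are independent and uniform on the sets $W_\ell$.

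Call $\ell$ a \emph{hit} if $\abs{v_{j_\ell}}>\frac\gamma2\norm{v_\ell}$. At most $4/\gamma^2$ entries of $v_\ell$ are this large. So a section that is not thin is a hit with conditional probability at most $4\gamma^{-2}M^{-a/2}$.

By the Cauchy--Schwarz inequality, the sections that are not hits contribute at most $\frac\gamma2\sqrt n$ to $\abs{v^*\beta}$, and $i$ hits contribute at most $\sqrt i\max_\ell c_\ell$. Hence $\abs{v^*\beta}>\gamma\sqrt n$ requires $\gamma'L$ hits, for a constant $\gamma'>0$. There must then be $\gamma'L/2$ thin sections, or $\gamma'L/2$ hits among the other sections. Fact \ref{f:count} bounds both probabilities.
\end{proof}

\begin{lem}\label{lem:query}
Let $\mc V_k$ be the span of the vectors $v$ for which $A'v$ is among the first $k$ queries. For each fixed $k$, $\norm{\mathsf P_{\mc V_k}\beta}/\sqrt n\to0$ in probability under $\prob(\cdot\mid G)$.
\end{lem}
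\begin{proof}
Let $\mc U_k$ be the span of the vectors $u$ for which $A'^*u$ is among the first $k$ queries. Given $(\beta,y,X)$, let $\Lambda_k$ be the likelihood ratio of the first $k$ answers under $\prob$ against $\prob_0$. We claim that
\begin{equation}\label{eq:LR}
\Lambda_k\le(V/\sigma^2)^{k/2}\Big(1-\frac{\norm{\mathsf P_{\mc V_k}\beta}^2}{nV}\Big)^{-n/2}.
\end{equation}
Indeed, $\Lambda_k$ is the $\prob_0$-conditional mean of the likelihood ratio of $A'$, given the answers. The answers determine $A'-\mathsf P_{\mc U_k^\perp}A'\mathsf P_{\mc V_k^\perp}$. Given them, under $\prob_0$ the block $\mathsf P_{\mc U_k^\perp}A'\mathsf P_{\mc V_k^\perp}$ is distributed as the same projection of a fresh copy of $A'$. This follows by induction on $k$, since each new query reveals at most one row or column of the block in a basis fixed by the past (compare \cite[Lemma 10]{BM}). So $\Lambda_k$ has the value it would have if the realized subspaces had been fixed in advance.

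For fixed subspaces, after a rotation, the answers consist of at most $k$ complete rows and the projections of the other rows onto $\mc V_k$. If $0\prec\Sigma'\preceq\mathsf I$, the density of $\mc N(0,\Sigma'/n)$ with respect to $\mc N(0,\mathsf I/n)$ is at most $(\det\Sigma')^{-1/2}$. The determinant is $\sigma^2/V$ for a complete row, and $1-\norm{\mathsf P_{\mc V_k}\beta}^2/(nV)$ for a projected row. This proves \eqref{eq:LR}.

We now induct on $k$; the case $k=0$ is trivial. By the induction hypothesis there is a sequence $\gamma_n\to0$ such that the event $\mc A=\{\norm{\mathsf P_{\mc V_k}\beta}\le\gamma_n\sqrt n\}$ has $\prob(\mc A\mid G)\to1$. On $\mc A$, \eqref{eq:LR} gives $\Lambda_k\le e^{o(n)}$. We have
\[ \norm{\mathsf P_{\mc V_{k+1}}\beta}^2=\norm{\mathsf P_{\mc V_k}\beta}^2+(v^*\beta)^2, \]
where $v$ is zero or a unit vector, and is determined by $y$, $X$ and the first $k$ answers. For any $\gamma>0$, Lemmas \ref{lem:G} and \ref{lem:null} give
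\[
\prob\big(\mc A,\ \abs{v^*\beta}>\gamma\sqrt n\mid G\big)\le e^{o(n)}\,\prob_0\big(\abs{v^*\beta}>\gamma\sqrt n\mid G\big)\le e^{o(n)-\kappa n}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}(b)}
Treat each output $b$, restricted to the remaining sections, as one more query $A'b$. By Lemma \ref{lem:query}, with conditional probability tending to one given $G$, all outputs satisfy
\[ \norm{b-\beta}^2\ge\norm\beta^2-o(n)=n\sigma^2(e^{x'}-1)-o(n). \]
For $x'>x$, Lemma \ref{lem:G} then gives $\prob(\mc F_x)\ge e^{-nE(r',x')-o(n)}$. Let $x'\downarrow x$ and $a\downarrow0$, using the continuity of $E$.

For the second claim take $x'=2\C$, so that no section is revealed. The returned message has $\norm{\hat\beta}\le\sqrt n$. By Lemma \ref{lem:query}, $\hat\beta^*\beta/n\to0$ in probability given $G$. On the other hand, $\hat\beta^*\beta\ge(1-\Esec)Lc_L^2\ge2\C\sigma^2n(1-\Esec)$. Hence $\prob(\Esec>\epsilon\mid G)\to1$. Let $a\downarrow0$ and use $E(r,2\C)\le E_*(r)$. \hfill$\square$

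\appendix[Proof of Lemma \ref{lem:E}]
Let $f_x(s)$ be the expression maximized in \eqref{eq:E}. Then
\[ f_x'(s)=\int_0^xe^{-u/2}(se^{-u/2}-\sqrt r)_+\,du-s+1/s. \]
The integral is Lipschitz in $s$ with constant $1-e^{-x}$. So $f_x'$ is strictly decreasing and tends to $-\infty$. Since $r<1$, both $f_x(1)$ and $f_x'(1)$ are positive. This gives $E>0$, a unique maximizer $s>1$, and \eqref{eq:foc}. Equation \eqref{eq:foc} implies $s\le e^{x/2}$. The maximum can therefore be taken locally over a fixed compact interval, so $E$ is continuous.

For $x=\infty$ and $s\ge\sqrt r$, evaluating the integral gives
\[ f_\infty'(s)=\frac{1+r}{s}-2\sqrt r. \]
Hence the concave function $f_\infty$ is maximized at $s_*=(1+r)/(2\sqrt r)$, and
\[ f_\infty(s_*)=-\varphi(\sqrt r)+(1+r)\ln\frac{s_*}{\sqrt r}-2\sqrt r\,(s_*-\sqrt r)=E_*(r). \]
We have $f_x\le f_\infty$ everywhere. At $s=s_*$ the integrand vanishes for $u\ge h(r)$, so $f_x(s_*)=f_\infty(s_*)$ when $x\ge h(r)$.

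Finally, $s_*=\cosh(\delta/2)$ and $h(r)=\delta+2\ln\cosh(\delta/2)=\delta+\delta^2/4+O(\delta^4)$. Therefore
\[ E_*(r)=\frac{\delta e^{-\delta}}{2}+\frac{\delta^2(1+e^{-\delta})}{8}-\frac{1-e^{-\delta}}{2}+O(\delta^4)=\frac{\delta^3}{24}+O(\delta^4). \]

\end{document}
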